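\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\begin{document}

\title{Large orders of the loop expansion around the Bethe-Peierls
approximation for the Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the loop expansion of Efetov, Parisi and Slanina for the Ising
ferromagnet on $\mathbb{Z}^d$, $d\ge2$, at a fixed number $M$ of
wrappings of the lattice. It is then the $1/M$ expansion of the annealed
$M$-layer model. In a bounded field and at every sufficiently high
temperature we find the exact large-order behaviour of the free energy
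and, in non-zero field, of the magnetisation. The coefficients grow
factorially, eventually with a constant sign, and the series are not
Borel summable. Factorial divergence persists at almost every temperature
and field. For fixed $M$ and coupling $J\to0$, the usual optimal
truncation misses the free energy by an amount of order $J^{4M+4}$, which
is much larger than the last term kept.
\end{abstract}

\noindent{\it Keywords\/}: mean-field approximations, series expansions,
rigorous results in statistical mechanics

\noindent PACS numbers: 05.50.+q
\bigskip

Two questions arise whenever a mean-field theory is made the first term
of an expansion. One is whether the expansion can be summed, and the
other is how close its partial sums come to the exact answer. For
anharmonic oscillators and scalar field theories both are addressed
through the large orders of perturbation theory. These were found by
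Bender and Wu \cite{bw} and by Lipatov \cite{lipatov}, and Spencer
\cite{spencer} made the argument rigorous for lattice fields.

Much less is known about the expansion around the Bethe-Peierls (BP)
approximation. Following Efetov \cite{efetov}, Parisi and Slanina
\cite{ps} obtained that approximation as the saddle point of a field
theory, and computed the one-loop magnetisation. Their theory describes
the lattice wrapped around itself $M=0,1,2,\ldots$ times. Sacksteder
\cite{sack} observed that the sum over $M$ diverges, simply because there
are too many wrappings. This difficulty disappears if $M$ is held fixed.
One then obtains Vontobel's average over graph covers \cite{vontobel},
and the loop expansion becomes a series in $1/M$. Mori and Tanaka
\cite{mt} studied its first correction and proposed to use its
truncations at $M=1$. Altieri \emph{et al} \cite{altieri} developed the
same construction, under the name of the $M$-layer, into a tool for
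critical phenomena. The series is called divergent in \cite{mt}, but we
know of no proof for a lattice model, and of no calculation of its large
orders. It should be distinguished from the schemes of Montanari and
Rizzo \cite{mr} and of Chertkov and Chernyak \cite{cc}, which become
exact after finitely many steps on a finite graph.

Our aim here is to find how far the calculation of \cite{ps} can be
improved by adding loops. We treat the Ising ferromagnet on the infinite
hypercubic lattice, at fixed wrapping number. At high temperature and in
a bounded field we show that the $\ell$-loop free energy is asymptotic to
a positive multiple of $(\ell-2)!/A^{\ell-1}$, where $A>0$ is determined
by a pair of adjacent plaquettes (Theorem~\ref{th:large}). Thus neither
ordinary nor Borel summation is possible there. The divergence extends to
almost all of the phase diagram (Theorem~\ref{th:ae}). Finally, we
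compute the error of optimal truncation in the limit of high temperature.
It comes from a single plaquette and is far larger than the large orders
suggest (Theorem~\ref{th:error}).

We use the fact that each order of the high-temperature series is a
rational function of $M$ with poles at integers. These poles are
analogous to those found by de~Wit and 't~Hooft \cite{dwth} in lattice
gauge theory. A dispersion relation, as in \cite{bw}, expresses the loop
coefficients through the residues. The main task is to control the
residue at a large integer, at fixed temperature and in infinite volume.
For this we combine a rough bound with rationality in $M$, an idea
related to the polynomial method of \cite{cgtv}.

\bigskip

Let $\{\cN,\cE\}$ be a periodic hypercubic lattice of dimension $d\ge2$,
whose side will tend to infinity. Its edges are oriented,
$a=(\underline a,\bar a)$. A configuration of spins $\sigma_r=\pm1$ has
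the weight
$\prod_a(1+t\sigma_{\underline a}\sigma_{\bar a})\prod_r\e^{h\sigma_r}$,
where $t=\tanh J$. An $M$-fold wrapping has nodes $(r,i)$, $1\le i\le M$.
It is specified by a permutation $\pi_a$ for each edge, the node
$(\underline a,i)$ being joined to $(\bar a,\pi_a(i))$. We denote by
$Z_M$ the partition function averaged over all the permutations. Then
$Z_1$ belongs to the original model, and the Efetov partition function of
\cite{ps} is the formal sum $\sum_M(M!)^{|\cE|-|\cN|}Z_M$.

We parametrise the uniform BP solution by its cavity magnetisation
$c\in[0,1)$. The field, the BP magnetisation $m$ and the non-trivial
eigenvalue $\lambda$ of \cite{ps} are
\begin{equation}
h=\artanh c-(2d-1)\artanh(tc),\qquad
m=\frac{c(1+t)}{1+tc^2},\qquad
\lambda=\frac{t(1-c^2)}{1-t^2c^2}.
\label{eq:bp}
\end{equation}
The solution is called stable if $(2d-1)\lambda<1$. For given $c$ this
means $t<t_*(c)$, where $t_*(0)=1/(2d-1)$. Since
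$\partial h/\partial c=(1-(2d-1)\lambda)/(1-c^2)$, for every $J>0$ and
$h>0$ there is exactly one stable solution with $c>0$. At $h=0$ we take
$c=0$.

Put $p_\sigma=(1+m\sigma)/2$ and $\xi_\sigma=(\sigma-m)/\sqrt{1-m^2}$, so
that $\xi$ has mean $0$ and variance $1$ under $p$. Equations
\eqref{eq:bp} give
\[
1+t\sigma\sigma'=\frac{(1+tc\sigma)(1+tc\sigma')}{1+tc^2}
(1+\lambda\xi_\sigma\xi_{\sigma'}),\qquad
\e^{h\sigma}(1+tc\sigma)^{2d}\propto p_\sigma .
\]
Hence $Z_M=\e^{M|\cN|f_0}\hat Z_M$, where $f_0$ is the BP value of
$|\cN|^{-1}\log Z_1$, and $\hat Z_M$ has node weights $p_\sigma$ and edge
weights $1+\lambda\xi_\sigma\xi_{\sigma'}$. Introduce the node polynomial
\[
\phi=\phi_++\phi_-,\qquad
\phi_\sigma(z)=p_\sigma\prod_{\mu=1}^{2d}(1+\xi_\sigma z_\mu),
\qquad\text{so that}\quad
\phi(z)=1+\sum_{\mu<\nu}z_\mu z_\nu+O(z^3).
\]
Expand the product of the edge weights, and let $k_a$ be the number of
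factors $\lambda\xi\xi$ chosen above $a$. A random permutation maps one
given $k$-element set onto another with probability $1/\binom Mk$, so
\begin{equation}
\hat Z_M=\sum_{\bk:\,0\le k_a\le M}\lambda^{|\bk|}w_M(\bk),\qquad
w_M(\bk)=\frac{\prod_r[z^{\bk_r}]\,\phi(z)^M}{\prod_a\binom M{k_a}} .
\label{eq:w}
\end{equation}
Here $|\bk|=\sum_ak_a$, the vector $\bk_r$ lists the multiplicities of the
$2d$ edges at $r$, and square brackets extract a Taylor coefficient. For
$M=1$ this is the series of \cite{cc}. The beta integral
\begin{equation}
\binom Mk^{-1}=(M+1)\int_{\mathbb C}\frac{\dd^2z}{\pi}\,
\frac{|z|^{2k}}{(1+|z|^2)^{M+2}}
\label{eq:beta}
\end{equation}
turns \eqref{eq:w} into
\begin{equation}
\hat Z_M=\int\prod_a\frac{(M+1)\,\dd^2z_a}{\pi(1+z_a\bar z_a)^{M+2}}\,
\prod_r\phi(\sqrt\lambda\,y_r)^M ,
\label{eq:int}
\end{equation}
where $y_r$ consists of $z_a$ for the edges entering $r$ and $\bar z_a$
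for those leaving it. Integrals of this kind appear in \cite{huang}. One
also obtains \eqref{eq:int} from the $M$th term of the Efetov integral,
by writing the edge field in a suitable basis as $x_a(1,z_a)$ and
integrating over the scalar $x_a$. This removes the zero modes met in
\cite{ps}.

The loop expansion is the Feynman expansion of \eqref{eq:int} around
$z=0$. For the free energy per node it has the form
\begin{equation}
\frac1{|\cN|}\log Z_M\ \sim\ \sum_{\ell\ge0}f_\ell\,M^{1-\ell},
\label{eq:series}
\end{equation}
and the $\ell$-loop magnetisation is $m_\ell=\partial f_\ell/\partial h$.
The fields are indexed by half-edges. Let the matrix $T$ exchange the two
halves of each edge, and let $Q$ join distinct half-edges at the same
node. A line of a diagram is $G/M$, where
\[
G=(T-\lambda Q)^{-1}=\sum_{k\ge0}(\lambda TQ)^kT
\]
has absolute row sums at most $1/(1-(2d-1)|\lambda|)$. The vertices of the
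first kind are the terms of degree at least three in
$M\log\phi(\sqrt\lambda y_r)$ and in $-M\log(1+z_a\bar z_a)$. Those of the
second kind are the terms of $-2\log(1+z_a\bar z_a)$. The normalisation
adds $d\log(1+1/M)$ per node. From now on $f_\ell$ means the coefficient
on $\mathbb{Z}^d$, obtained by fixing one leg of each connected diagram
at the origin.

At one loop the determinant gives $f_1=\sum_kN_k\lambda^k/2k$, where $N_k$
counts the cyclically non-backtracking closed walks of length $k$ from the
origin. Therefore
\[
m_1=-\frac{m(1-\lambda)}{1-(2d-1)\lambda}\sum_kN_k\lambda^k
=-m\,\bigl(1+2(d-1)\lambda\bigr)\,4d(d-1)\lambda^4+O(\lambda^6).
\]
The last expression is the one found in \cite{ps}. The role of $1/M$ is
played there by $\Vert v_1\Vert^{-2}$, and $\Vert v_1\Vert^2$ is the
saddle-point value of the wrapping number. All our statements about higher
orders refer to the series \eqref{eq:series}, in which that number does
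not fluctuate.

We shall need the following standard bound twice.

\begin{lemma}\label{lem:diag}
Suppose that the propagator has absolute row sums at most $g$. Suppose also
that each $k$-legged vertex is a symmetric tensor whose absolute sum over
all indices but one is at most $k!\,g^k$. Then the connected diagrams with
$v$ vertices, $I\ge1$ lines and a leg at a prescribed node have total
absolute value at most $C^II!/v!$, where $C$ depends only on $g$ and $d$.
\end{lemma}

\begin{proof}
Label the vertices, which gives the factor $1/v!$. There are at most $4^I$
choices of their degrees, $2I$ choices of the prescribed leg and $2^II!$
pairings of the legs. The factor $1/k!$ at a $k$-legged vertex cancels the
$k!$ in the hypothesis. In a connected diagram choose a spanning tree,
bound the other lines by $g$, and sum over the indices from the leaves
towards the prescribed leg. The result is at most $2d\,g^{3I}$.
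\end{proof}

Our vertices are derivatives of holomorphic functions of at most $2d$
variables, so they satisfy the hypothesis by Cauchy's estimate. A diagram
with $v_1$ vertices of the first kind contributes to $f_\ell$ when
$I-v_1=\ell-1$. Since $2I\ge3v_1$, we have $I\le3(\ell-1)$ and
$I!/v!\le I!/v_1!\le2^I(\ell-1)!$. Hence, for $\ell\ge1$, $f_\ell$ is
holomorphic for $|\lambda|<1/(2d-1)$ and $m$ near $(-1,1)$, and
\begin{equation}
|f_\ell|\le C^\ell\,\ell!
\label{eq:upper}
\end{equation}
locally uniformly in this domain. Our main result shows that cancellations
between diagrams do not remove the factorial.

\begin{theorem}\label{th:large}
For $d\ge2$ and $h_1>0$ there is $t_0>0$ with the following property. If
$0<t<t_0$ and $0\le h\le h_1$, there are $A>0$ and $b>0$ such that, as
$\ell\to\infty$,
\[
f_\ell=b\,\frac{(\ell-2)!}{A^{\ell-1}}\,\bigl(1+O(1/\ell)\bigr).
\]
If moreover $h>0$, there is $b'>0$ such that
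\[
m_\ell=-b'\,\frac{(\ell-1)!}{A^{\ell}}\,\bigl(1+O(1/\ell)\bigr).
\]
As $t\to0$,
\[
A=\log\frac{\cosh^{12}h}{4t^7}+O(t).
\]
\end{theorem}

In particular, the Borel transform
$B(s)=\sum_{\ell\ge0}f_{\ell+2}\,s^\ell/\ell!$ behaves as $b/(A-s)$ when
$s$ increases to $A$. The Borel integral
$\int_0^\infty\e^{-Ms}B(s)\,\dd s$ therefore exists for no $M>0$. The same
conclusion holds for the magnetisation when $h>0$.

In the proof we regard $\lambda$ and $m$ as independent variables. Here
$\lambda$ is small, and $m$ lies in a small complex neighbourhood of a
compact subinterval of $(-1,1)$ determined by $h_1$. Constants $C$ depend
only on $d$ and $h_1$ and may change from line to line. In estimates we
write $\lambda$ for $|\lambda|$.

\bigskip

We begin by continuing the weights in $M$. Each $w_M(\bk)$ is a rational
function of $M$. Drop the restriction $k_a\le M$ in \eqref{eq:w}, and
define the formal power series
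\[
\tilde Z(M)=\sum_{\bk}\lambda^{|\bk|}w_M(\bk),\qquad
\frac1{|\cN|}\log\tilde Z(M)=\sum_{j\ge1}R_j(M)\lambda^j .
\]
The weight factorises over the connected components of the support of
$\bk$. So the rational function $R_j$ does not depend on the side of the
lattice once the side is large compared with $j$. We always take it that
large.

Now expand \eqref{eq:int} in $\lambda$ first. Each order is a finite
combination of products of the integrals \eqref{eq:beta}. By Laplace's
method, the Feynman expansion of \eqref{eq:beta} is the Laurent series of
$1/\binom Mk$ at infinity. Consequently
\begin{equation}
R_j(M)=\sum_{\ell\ge1}M^{1-\ell}\,[\lambda^j]f_\ell
\qquad\text{for large }|M|.
\label{eq:laurent}
\end{equation}
In particular $R_j$ is bounded at infinity. To bound it elsewhere, let
$\Omega$ be the set of complex numbers at distance at least $1/4$ from
$\mathbb{Z}$.

\begin{lemma}\label{lem:bound}
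If $M\in\Omega$, or if $M$ is an integer and all $k_a\le M$, then
\[
\Bigl|\binom M{k_a}\Bigr|\ge C^{-k_a},\qquad
\bigl|[z^{\bk_r}]\phi^M\bigr|\le
C^{|\bk_r|}\prod_{a\ni r}\Bigl|\binom M{k_a}\Bigr|^{1/2},\qquad
|w_M(\bk)|\le C^{|\bk|}.
\]
\end{lemma}

\begin{proof}
We first show that $|\binom Mk|\ge C^{-k}(1+|M|/k)^k$ for $k\ge1$. For an
integer $M\ge k$ this follows from $\binom Mk\ge(M/k)^k$. If $|M|\ge2k$,
each factor of $M(M-1)\cdots(M-k+1)$ has modulus at least $|M|/2$. If
$M\in\Omega$ and $|M|<2k$, the $i$th smallest factor has modulus at least
$i/4$, so $|\binom Mk|\ge4^{-k}$. This covers all cases.

Since $\phi$ has no linear term, $|\log\phi|\le C\sum_\mu|z_\mu|^2$ on a
polydisc of some radius $\epsilon$. Put $z_\mu=0$ if $k_\mu=0$, and
otherwise apply Cauchy's estimate on the circle
$|z_\mu|=\epsilon(1+|M|/k_\mu)^{-1/2}$. There
$|M||z_\mu|^2\le\epsilon^2k_\mu$, so
\[
\bigl|[z^{\bk_r}]\phi^M\bigr|\le
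C^{|\bk_r|}\prod_{\mu:\,k_\mu>0}(1+|M|/k_\mu)^{k_\mu/2}.
\]
This gives the second inequality. The third follows because every edge has
two ends.
\end{proof}

We use the theorem of Koteck\'y and Preiss \cite{kp} in the following form.
Consider a gas of polymers which may not share nodes. Suppose that for each
node the sum of $|\text{weight}|\,\e^{\text{number of nodes}}$ over the
polymers containing it is at most $1$. Then the partition function on every
set of nodes is non-zero, and deleting one node changes its logarithm by at
most $1$ in modulus. Our polymers are the non-zero $\bk$ with connected
support. At most $C^j$ of them have $|\bk|=j$ and contain a given node. By
Lemma~\ref{lem:bound} the theorem applies for $\lambda\le1/C$, both to
$\tilde Z(M)$ with $M\in\Omega$ and to $\hat Z_M$ with integer $M\ge0$.
Cauchy's estimate in $\lambda$ then gives
\begin{equation}
|R_j(M)|\le C^j\qquad(M\in\Omega).
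\label{eq:Rbound}
\end{equation}

The poles of $R_j$ can lie only at $M=n-1$, where $n=1,2,\ldots$. Fix $n$,
and call an edge heavy if $k_a\ge n$. Each heavy edge gives a simple zero
of the denominator in \eqref{eq:w}, and the other edges give none. Each
node touched by a heavy edge gives a zero of the numerator, because
$\phi^{n-1}$ has degree less than $n$ in every variable. So if the heavy
edges form a graph with $E$ edges and $N$ nodes, then
\begin{equation}
w_M(\bk)=O\bigl((M-n+1)^{N-E}\bigr)\qquad\text{as }M\to n-1 .
\label{eq:order}
\end{equation}
The graph $\mathbb{Z}^d$ is bipartite and contains no $K_{2,3}$. It follows
that a subgraph with $N\le5$ has $E\le N$, and one with $N=6$ has $E\le7$.
In the latter case equality holds only for a \emph{domino}, by which we
mean two plaquettes, not necessarily coplanar, with a common edge. Hence
$R_j$ is regular at $n-1$ for $j<7n$. For $7n\le j<8n$ it has at most a
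simple pole there, produced by the dominoes. Put
\[
\rho_n=\sum_{7n\le j<8n}\lambda^j\Res_{M=n-1}R_j(M),
\]
and let $\Gamma_n$ be the circle $|M-n+1|=1/4$. By \eqref{eq:laurent},
$[\lambda^j]f_{\ell+2}$ is the sum of the residues of $M^\ell R_j(M)$. With
\eqref{eq:Rbound} we obtain the absolutely convergent dispersion relation
\begin{align}
f_{\ell+2}&=\sum_{n\ge1}\oint_{\Gamma_n}\frac{\dd M}{2\pi\ii}\,
M^\ell\sum_{j\ge7n}R_j(M)\lambda^j
\label{eq:disp}\\
&=\sum_{n\ge1}(n-1)^\ell\rho_n
+O\Bigl(\sum_{n\ge1}n^\ell(C\lambda)^{8n}\Bigr).\nonumber
\end{align}
In terms of the Borel transform it reads
\begin{equation}
B(s)=\e^{-s}\sum_{n\ge1}\rho_n\e^{ns}+B_{\rm reg}(s),
\label{eq:borel}
\end{equation}
where $B_{\rm reg}$ is holomorphic for $|s|<-8\log(C\lambda)$.

\bigskip

The residue belonging to a domino $\Theta$ can be written in closed form.
The relevant configurations are $n1_\Theta+\bk$ with $|\bk|<n$. An edge of
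$\Theta$ contributes
\begin{equation}
\Res_{M=n-1}\binom M{n+k}^{-1}=(-1)^kn\binom{n+k}k
=n\binom{n+k}k^2\Big/\binom{-n-1}k .
\label{eq:edge}
\end{equation}
A node of $\Theta$ contributes the derivative in $M$ of its factor, which
is a Taylor coefficient of $\phi^{n-1}\log\phi$. We give one factor
$\binom{n+k}k$ to each end of the edge. Since
$\binom{n+k}k[z_\mu^{n+k}]=[z_\mu^k]D_\mu$ with
$D_\mu=\partial_\mu^n/n!$, it remains to apply two or three operators
$D_\mu$ to $\phi^{n-1}\log\phi$.

Put $q(z)=(1+\xi_+z)(1+\xi_-z)$ and $\gamma=\xi_+-\xi_-=2/\sqrt{1-m^2}$.
The polynomial $\phi$ is affine in each variable, so
$D_1(\phi^{n-1}\log\phi)=(\partial_1\phi)^n/(n\phi)$. For affine functions
$u,v$ of one variable, division with remainder gives
$D(u^n/v)=(u'v-uv')^n/v^{n+1}$. Also
$\phi\,\partial_1\partial_2\phi-\partial_1\phi\,\partial_2\phi
=\prod_{\mu\ge3}q(z_\mu)$, because $p_+p_-\gamma^2=1$. Therefore
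\begin{equation}
D_2D_1(\phi^{n-1}\log\phi)=\frac1n\,\phi^{-n-1}\prod_{\mu\ge3}q(z_\mu)^n .
\label{eq:two}
\end{equation}
To apply $D_3$, use Cauchy's formula and write the integration variable as
$z_3+x/(1-x\,\partial_3\phi/\phi)$. With $l_\pm=1+\xi_\pm z_3$ this gives
\begin{align*}
D_3\frac{q(z_3)^n}{\phi^{n+1}}
&=\frac1{\phi^{n+1}}\,[x^n]
\Bigl(l_++\frac{\gamma\phi_-}{l_-\phi}\,x\Bigr)^n
\Bigl(l_--\frac{\gamma\phi_+}{l_+\phi}\,x\Bigr)^n\\
&=\frac{(-\gamma)^n}{\phi^{n+1}}\sum_{k=0}^n\binom nk^2
\Bigl(\frac{\phi_+}\phi\Bigr)^{n-k}\Bigl(-\frac{\phi_-}\phi\Bigr)^k .
\end{align*}
The last sum is the Legendre polynomial $P_n(X)$ at
$X=(\phi_+-\phi_-)/\phi$. By Laplace's integral for $P_n$,
\begin{equation}
D_3D_2D_1(\phi^{n-1}\log\phi)=\frac{(-\gamma)^n}{n\,\phi^{n+1}}
\prod_{\mu\ge4}q(z_\mu)^n
\int_0^\pi\frac{\dd\theta}\pi\bigl(X+\ii\sqrt{1-X^2}\cos\theta\bigr)^n .
\label{eq:three}
\end{equation}

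We collect these factors into node functions $V_r(z)$. Outside $\Theta$ let
$V_r=\phi$. At the four nodes of degree two in $\Theta$ let
$V_r=\phi^{-1}\prod q(z_\mu)$, the product running over the edges at $r$
which are not in $\Theta$. At the two nodes of degree three, multiply the
same expression by $X+\ii\sqrt{1-X^2}\cos\theta$ and by
$X+\ii\sqrt{1-X^2}\cos\theta'$ respectively. As $X(0)=m$,
\[
\prod_rV_r(0)=\omega\omega',\qquad
\omega=m+\ii\sqrt{1-m^2}\cos\theta,\qquad
\omega'=m+\ii\sqrt{1-m^2}\cos\theta' .
\]
By \eqref{eq:edge}--\eqref{eq:three}, the residue of $w_M(n1_\Theta+\bk)$
is $n\gamma^{2n}$ times the average over $(\theta,\theta')\in[0,\pi]^2$ of
\begin{equation}
u_n(\bk)=\frac{\prod_r[z^{\bk_r}]\,(V_r^n/\phi)}
{\prod_{a\in\Theta}\binom{-n-1}{k_a}\prod_{a\notin\Theta}\binom{n-1}{k_a}} .
\label{eq:u}
\end{equation}
So the residue is again a wrapped model, with $-n-1$ layers on the domino
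and $n-1$ layers elsewhere.

The polar part of $\tilde Z$ at $n-1$ is of order $\lambda^{7n}$. Below
order $\lambda^{8n}$, the residue of $\log\tilde Z$ is therefore the residue
of $\tilde Z$ divided by $\tilde Z(n-1)$. This denominator is needed only
below order $\lambda^n$, where it is regular and agrees with
$\hat Z_{n-1}$. For $j<n$ let $Y_j(n)$ be the coefficient of $\lambda^j$ in
$\tilde Z(n-1)^{-1}\sum_\bk\lambda^{|\bk|}u_n(\bk)$. Then
\begin{equation}
\rho_n=n\,\e^{-nA_0}\sum_\Theta\int_0^\pi\!\!\int_0^\pi
\frac{\dd\theta\,\dd\theta'}{\pi^2}\sum_{j<n}Y_j(n)\lambda^j,
\qquad A_0=\log\frac{1-m^2}{4\lambda^7},
\label{eq:rho}
\end{equation}
where $\Theta$ runs over the finitely many dominoes modulo translations.

For every sufficiently small $\epsilon>0$ we have the rough bound
\begin{equation}
|Y_j(n)|\le C_\epsilon^{j+1}\prod_{r\in\Theta}\,
\sup_{|z_\mu|\le\epsilon}|V_r(z)^n| .
\label{eq:rough}
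\end{equation}
To prove it, apply Cauchy's estimate at the six nodes of $\Theta$ and
Lemma~\ref{lem:bound} elsewhere, noting that $|\binom{-n-1}k|\ge1$. This
bounds $|u_n(\bk)|$ by the right-hand side of \eqref{eq:rough} with
$j=|\bk|$. Next fix the part $\bk'$ of $\bk$ which is connected to
$\Theta$. The sum over the rest is the polymer partition function with at
most $6+|\bk'|$ nodes deleted. Its ratio to the full partition function is
at most $\e^{6+|\bk'|}$ in modulus. There are at most $C^j$ choices of
$\bk'$ with $|\bk'|=j$. Summing over them and using Cauchy's estimate in
$\lambda$ gives \eqref{eq:rough}.

For real $m$ we have $|\omega|^2=1-(1-m^2)\sin^2\theta$. So the important
parts of the integral \eqref{eq:rho} are the four squares, of a small fixed
side $\eta$, at the corners of $[0,\pi]^2$. On them we can turn the rough
bound into an asymptotic formula.

\begin{lemma}\label{lem:exp}
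Let $(\theta,\theta')$ lie in a corner square. There is a function
$\psi(\lambda)$, holomorphic for $|\lambda|\le1/C$, with
$|\psi|\le C\lambda$. There are also rational functions $K_j(n)$, with
$K_0=1$ and
\begin{equation}
|K_j(n)|\le C^j\qquad\text{for all complex $n$ with }|n|\ge j+\tfrac12,
\label{eq:Kbound}
\end{equation}
such that for every integer $n\ge1$
\[
\sum_{j<n}Y_j(n)\lambda^j=(\omega\omega')^n
\Bigl(\e^{n\psi}K^{[n]}+O\bigl((C\lambda)^n\bigr)\Bigr),
\qquad K^{[n]}=\sum_{j<n}K_j(n)\lambda^j .
\]
Both $\psi$ and $K_j$ are holomorphic in $m$, $\cos\theta$ and
$\cos\theta'$, with the same bounds in a fixed complex neighbourhood.
\end{lemma}

\begin{proof}
Replace each $V_r$ by $V_r/V_r(0)$, which removes the factor
$(\omega\omega')^n$. After this normalisation the numerator of
\eqref{eq:u} is a polynomial in $n$. Thus every $Y_j$ is a rational function
of $n$, with poles only at integers $|n|\le j$, and $Y_0=1$. The proof of
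\eqref{eq:rough} applies also to $n\in\Omega$, for all $j$. With $\epsilon$
small it gives
\begin{equation}
|Y_j(n)|\le C^{j+1}\e^{|n|}\qquad(n\in\Omega).
\label{eq:Ycomplex}
\end{equation}

Consider the expansion at $n=\infty$, order by order in $\lambda$. By
\eqref{eq:beta}, the Laurent series of $1/\binom{n-1}k$ is the Wick average
of
\[
(z\bar z)^k\exp\bigl\{-n[\log(1+z\bar z)-z\bar z]-\log(1+z\bar z)\bigr\}
\]
with $\langle z\bar z\rangle=1/n$. This is an identity of formal series in
$1/n$, so replacing $n$ by $-n$ gives the same representation of
$1/\binom{-n-1}k$. Hence $\log\sum_\bk\lambda^{|\bk|}u_n(\bk)$ is a sum of
connected diagrams with lines $\pm1/n$. Their vertices are the edge
vertices just displayed and the node vertices generated by
$n\log V_r(\sqrt\lambda y_r)-\log\phi(\sqrt\lambda y_r)$. Only finitely many
diagrams contribute at each order in $\lambda$ and $1/n$.

A connected diagram is of order $n$ if it is a tree all of whose vertices
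carry a factor $n$. Otherwise it is $O(1)$. The coefficients of
$\log\tilde Z(n-1)$ are $O(1)$ as well, by \eqref{eq:laurent}. Denote the
sum of these trees by $n\psi(\lambda)$, and define $K_j$ by
\begin{equation}
\sum_{j\ge0}Y_j(n)\lambda^j=\e^{n\psi(\lambda)}\sum_{j\ge0}K_j(n)\lambda^j .
\label{eq:factor}
\end{equation}
Then each $K_j$ is rational, has poles only in $|n|\le j$, and is
\emph{bounded at infinity}.

The series for $\psi$ converges. Indeed, one-legged vertices occur only at
the nodes of $\Theta$, so every tree is attached to $\Theta$. A tree of
order $\lambda^j$ has at most $2j$ node vertices, since each of their legs
carries $\sqrt\lambda$. Its edge vertices have at least four legs, so they
are fewer than its leaves. It therefore has $v\le4j$ vertices and $v-1$
lines, and Lemma~\ref{lem:diag} gives $|[\lambda^j]\psi|\le C^j$. Also
$\psi(0)=0$.

Now \eqref{eq:Ycomplex}, \eqref{eq:factor} and Cauchy's estimate in
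$\lambda$ give $|K_j(n)|\le C^{j+1}\e^{2|n|}$ on $\Omega$. The circle
$|n|=j+\frac12$ lies in $\Omega$, so $|K_j|\le C^j$ on it for $j\ge1$.
Outside this circle $K_j$ is holomorphic, including at infinity. The
maximum principle proves \eqref{eq:Kbound}.

Finally, for an integer $n\ge1$ the sum $\sum_{j<n}Y_j(n)\lambda^j$ is the
Taylor polynomial of degree $n-1$ of $\e^{n\psi}K^{[n]}$. That function is
bounded by $C\e^n$ on a fixed disc, so the remainder is
$O((C\lambda)^n)$. All the coefficients are holomorphic in the parameters,
and all the estimates are uniform in them.
\end{proof}

We need two consequences of \eqref{eq:Kbound}. First, the Schwarz lemma at
infinity gives $|K_j(n)-K_j(\infty)|\le C^j/n$ for $n>j$. Hence
\begin{equation}
K^{[n]}=K^\infty+O(1/n),\qquad
K^\infty=\sum_jK_j(\infty)\lambda^j=1+O(\lambda).
\label{eq:Klimit}
\end{equation}
Second, the function $\mathcal K(\zeta)=\sum_{n\ge1}nK^{[n]}\zeta^n$
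continues holomorphically to the disc $|\zeta|<2$ cut along $[1,2)$. To see
this, write Cauchy's formula for $K_j(n)$ on the circle $|x|=j+\frac12$,
insert $(n-x)^{-1}=\int_0^\infty\e^{-(n-x)\tau}\dd\tau$, and sum over $n$:
\[
\sum_{n>j}K_j(n)\zeta^n=\frac{K_j(\infty)\,\zeta^{j+1}}{1-\zeta}
+\oint\frac{\dd x}{2\pi\ii}\,K_j(x)\int_0^\infty
\frac{\zeta^{j+1}\e^{-(j+1-x)\tau}}{1-\zeta\e^{-\tau}}\,\dd\tau .
\]
The right-hand side is $O(C^j)$ on each compact subset of the cut disc,
with $C$ independent of the subset. We may therefore multiply by
$\lambda^j$, sum over $j$ and apply $\zeta\partial_\zeta$.

\bigskip

We can now locate the nearest singularity of $B$ and finish the proof of
Theorem~\ref{th:large}. Let $\lambda>0$ and $m$ be real for the moment. At
the corners $(0,0)$ and $(\pi,\pi)$ we have
$\omega\omega'=\e^{\pm2\ii\arccos m}\ne1$. We can thus choose $\eta$ and
then $\delta>0$, independently of $\lambda$, with two properties. On the
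squares at these two corners, the argument of $\omega\omega'$ stays at
distance at least $3\delta$ from $2\pi\mathbb{Z}$. Outside all four squares,
$|\omega\omega'|\le1-3\delta$. Choose $\epsilon$ so that outside the squares
the product in \eqref{eq:rough} is at most $(1-2\delta)^n$. For small
$\lambda$, \eqref{eq:rho} and Lemma~\ref{lem:exp} now give
\begin{equation}
\rho_n=\sum_\Theta\iint_{\rm squares}\frac{\dd\theta\,\dd\theta'}{\pi^2}\,
nW^nK^{[n]}+O\bigl(\e^{-n(A_0+\delta)}\bigr),\qquad
W=\omega\omega'\,\e^{\psi-A_0}.
\label{eq:corners}
\end{equation}

Put $A_1=A_0+\delta^2/A_0$. Both $B_{\rm reg}$ and the error in
\eqref{eq:corners} contribute to \eqref{eq:borel} functions which are
holomorphic near the disc $|s|\le A_1$. The same is true of the squares at
$(0,0)$ and $(\pi,\pi)$, which contribute integrals of
$\e^{-s}\mathcal K(W\e^s)$. Indeed, $|W\e^s|<2$ on the disc. Moreover
$W\e^s\in[1,2)$ would require $\operatorname{Re}s\ge A_0-C\lambda$ and
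$|\operatorname{Im}s|\ge2\delta$. Since $\lambda A_0\to0$ as $\lambda\to0$,
this forces $|s|>A_1$. Altogether these parts contribute
$O(\ell!\,A_1^{-\ell})$ to $f_{\ell+2}$.

At the remaining corners $(0,\pi)$ and $(\pi,0)$ we have $\omega\omega'=1$.
The function $W$ depends on the angles only through their cosines. Near the
first of these corners, with $\vartheta=\pi-\theta'$,
\[
\log W=-A_\Theta-\tfrac12\alpha_+\theta^2-\tfrac12\alpha_-\vartheta^2
+O(\theta^4+\vartheta^4),
\]
where
\[
A_\Theta=A_0-\psi\big|_{(0,\pi)}=A_0+O(\lambda),\qquad
\alpha_\pm=1-m^2\pm\ii m\sqrt{1-m^2}+O(\lambda).
\]
The reflection of the lattice which reverses the middle edge of $\Theta$
exchanges $\theta$ and $\theta'$, so the two corners contribute equally.
Since $\operatorname{Re}\alpha_\pm$ is bounded away from zero, Laplace's
method applies if $\eta$ was chosen small enough. By \eqref{eq:Klimit}, the
two corners together contribute to $\rho_n$
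\begin{equation}
\kappa_\Theta\,\e^{-nA_\Theta}\bigl(1+O(1/n)\bigr),\qquad
\kappa_\Theta=\frac{K^\infty|_{(0,\pi)}}{\pi\sqrt{\alpha_+\alpha_-}}
=\frac{1+O(\lambda)}{\pi\sqrt{1-m^2}} .
\label{eq:main}
\end{equation}
Complex conjugation acts as
$(\theta,\theta')\mapsto(\pi-\theta,\pi-\theta')$, which also exchanges the
two corners. Hence $A_\Theta$ and $\kappa_\Theta$ are real, and for small
$\lambda$ they are positive. Put $A=\min_\Theta A_\Theta$. Then $A<A_1$,
again because $\lambda A_0\to0$.

The Borel transform of $\sum_n(n-1)^\ell\e^{-nA_\Theta}$ is
$\e^{-A_\Theta}/(1-\e^{s-A_\Theta})$. Its nearest singularity is a simple
pole at $s=A_\Theta$. The error in \eqref{eq:main} contributes at most a
multiple of the same sum with $\ell-1$ in place of $\ell$. We conclude that
\begin{equation}
\frac{f_{\ell+2}}{\ell!}=\sum_\Theta
\frac{\kappa_\Theta\,\e^{-A_\Theta}}{A_\Theta^{\ell+1}}
+O\Bigl(\frac1{\ell A^\ell}\Bigr).
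\label{eq:final}
\end{equation}
This is the first formula of the theorem, with $b$ equal to the sum of
$\kappa_\Theta\e^{-A}$ over the dominoes for which $A_\Theta=A$. Since
$m=\tanh h+O(t)$ and $\lambda=t(1+O(t))/\cosh^2h$, we also have
\begin{equation}
A_\Theta=\log\frac{\cosh^{12}h}{4t^7}+O(t).
\label{eq:action}
\end{equation}

It remains to differentiate \eqref{eq:final}. Fix $t$, and let $h$ move in a
small complex neighbourhood of its real value. Keep $A$ and $A_1$ at their
real values. The conditions which placed the other singularities outside
$|s|\le A_1$ are open, and \eqref{eq:main} is uniform. Within distance
$1/\ell$ of the real value we have
$(\operatorname{Re}A_\Theta)^{-\ell}=O(A^{-\ell})$, so \eqref{eq:final} holds
uniformly there. By Cauchy's estimate,
\[
\frac{m_{\ell+2}}{\ell!}=-(\ell+1)\sum_\Theta
\frac{\kappa_\Theta\,\e^{-A_\Theta}}{A_\Theta^{\ell+2}}\,
\frac{\partial A_\Theta}{\partial h}+O(A^{-\ell}).
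\]
In the normalised weights \eqref{eq:u}, changing the sign of $m$ amounts to
$z\mapsto-z$ together with
$(\theta,\theta')\mapsto(\pi-\theta,\pi-\theta')$. The first change has no
effect, since every edge has two ends. The second exchanges the two
equivalent corners. So the remainder in \eqref{eq:action} is an even
holomorphic function of $h$, and it is $O(t)$ in a fixed neighbourhood of
$[-h_1,h_1]$. Thus $\partial A_\Theta/\partial h=12\tanh h+O(th)$, which is
positive for $0<h\le h_1$ and small $t$. This completes the proof of
Theorem~\ref{th:large}.

\bigskip

At lower temperatures the polymer expansion is no longer available. The
loop coefficients, however, stay analytic as long as the BP solution is
stable, and this is enough to propagate the divergence. Recall that a set
of logarithmic capacity zero has Hausdorff dimension zero.

\begin{theorem}\label{th:ae}
Let $d\ge2$ and $0\le c<1$. For all $t\in(0,t_*(c))$ outside a set of
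logarithmic capacity zero,
\[
0<\limsup_{\ell\to\infty}\,|f_\ell/\ell!|^{1/\ell}<\infty .
\]
If $c>0$, the same holds for $m_\ell$. In particular, both series diverge
factorially for almost every pair $J>0$, $h>0$. At $h=0$ the free-energy
series does so at almost every temperature above the BP transition.
\end{theorem}

\begin{proof}
We use two facts from potential theory
\cite[sections 3.4 and 3.5]{ransford}. If subharmonic functions on a plane
domain are locally uniformly bounded above, then the upper semicontinuous
regularisation of their upper limit is subharmonic or identically
$-\infty$, and it equals the upper limit outside a set of capacity zero.
A subharmonic function which is not identically $-\infty$ is finite outside
a set of capacity zero.

At fixed $c$, all the $f_\ell$ with $\ell\ge1$ are holomorphic in $t$ on one
connected neighbourhood of $(0,t_*(c))$. By \eqref{eq:upper}, the
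subharmonic functions $\ell^{-1}\log|f_\ell/\ell!|$ are locally uniformly
bounded above there. By Theorem~\ref{th:large}, their upper limit is finite
for small $t>0$. It is therefore finite outside a set of capacity zero. The
same argument applies to
$m_\ell=(\partial h/\partial c)^{-1}\partial f_\ell/\partial c$, which obeys
\eqref{eq:upper} by Cauchy's estimate. By Fubini's theorem the exceptional
pairs $(t,c)$ form a null set. So does their image under the smooth map
$(t,c)\mapsto(J,h)$.
\end{proof}

\bigskip

Our last question is the accuracy of the truncated series. The asymptotic
form in Theorem~\ref{th:large} makes the terms of \eqref{eq:series} smallest
near $\ell=AM$. The usual rule is to stop there, and to take the last term
as an estimate of the error. Here that estimate fails. The mechanism can be
seen on a ring of $g$ edges, where $\hat Z_M=\sum_{k\le M}\lambda^{gk}$,
while the loop expansion gives $1/(1-\lambda^g)$ for every $M$ (compare the
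single-cycle example in \cite{mt}).

\begin{theorem}\label{th:error}
Let $d\ge2$ and $0\le h\le h_1$, and let $t>0$ be sufficiently small,
depending only on $d$ and $h_1$. Then $F_M=\lim|\cN|^{-1}\log Z_M$ exists
for every integer $M\ge1$, and \eqref{eq:series} is its asymptotic expansion
as $M\to\infty$. If instead $M$ is fixed, $L=\lfloor AM\rfloor$ and
$t\to0$, then
\[
f_LM^{1-L}=O(\lambda^{7M+5}),\qquad\text{whereas}\qquad
\sum_{\ell=0}^Lf_\ell M^{1-\ell}-F_M
=\binom d2\lambda^{4M+4}\bigl(1+O(\lambda)\bigr).
\]
\end{theorem}

\begin{proof}
By the polymer expansion, the limit exists and
$F_M-Mf_0=\sum_jF_{M,j}\lambda^j$, with $|F_{M,j}|\le C^j$ uniformly in $M$.
We compare $F_{M,j}$ with $R_j(M)$ for $j\le4M+4$. The difference comes from
configurations with some $k_a\ge M+1$, and these have at most four heavy
edges. If the heavy edges form a forest, the weight vanishes by
\eqref{eq:order}. Otherwise $\bk$ equals $M+1$ on a plaquette and $0$
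elsewhere. Its weight is then identically $1$ as a rational function,
because $\phi(z_1,z_2,0,\ldots,0)=1+z_1z_2$. There are $\binom d2$
plaquettes per node. Hence $R_j(M)-F_{M,j}$ is zero for $j<4M+4$ and equals
$\binom d2$ for $j=4M+4$.

For any $L\ge1$, summing a geometric series in \eqref{eq:laurent} gives
\[
[\lambda^j]\sum_{\ell=1}^Lf_\ell M^{1-\ell}
=R_j(\infty)+\sum_{n\le j/7}\oint_{\Gamma_n}\frac{\dd x}{2\pi\ii}\,
R_j(x)\,\frac{1-(x/M)^{L-1}}{M-x}.
\]
On $\Gamma_n$ we have $|M-x|\ge\frac14$ and $|x|/M\le x_n$, where
$x_n=(n-\frac34)/M$. Without the term $(x/M)^{L-1}$, the right-hand side is
at most $C^j$ in modulus by \eqref{eq:Rbound}. It then also equals $R_j(M)$
for $j<7(M+1)$, by Cauchy's formula. Therefore
\begin{equation}
\Bigl|\sum_{\ell=0}^Lf_\ell M^{1-\ell}-F_M-\binom d2\lambda^{4M+4}\Bigr|
\le(C\lambda)^{4M+5}+\sum_{n\ge1}(C\lambda)^{7n}x_n^{L-1}.
\label{eq:remainder}
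\end{equation}
At fixed $\lambda$ and $L$ the right-hand side is $O(M^{1-L})$. Since $L$ is
arbitrary, the expansion is asymptotic.

Now fix $M$, and allow the constants to depend on it. For
$L=\lfloor AM\rfloor=7M\log(1/\lambda)+O(1)$, the $n$th term of the last sum
is at most $C^n\lambda^{7n-7M\log x_n}$. For $n\le2M+2$ we use
$\log x\le x-1$, which makes this $O(\lambda^{7M+21/4})$. For larger $n$ we
use $\log x\le x/2$, which bounds it by $C^n\lambda^{7n/2}$. The sum is thus
$O(\lambda^{7M+5})$, and \eqref{eq:remainder} gives the stated error. By
\eqref{eq:disp}, $|f_L|M^{1-L}$ is bounded by the same sum with exponent
$L-2$, so it is $O(\lambda^{7M+5})$ too.
\end{proof}

For the original model, $M=1$, the last term kept is $O(\lambda^{12})$, while
the result is wrong at order $\lambda^8$.

\bigskip

In summary, the loop expansion around the BP approximation, taken at fixed
wrapping number, is a true asymptotic expansion for the Ising model on
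$\mathbb{Z}^d$ at high temperature and in a bounded field. In that region it
is neither convergent nor Borel summable. Its large orders are governed by a
pair of adjacent plaquettes, while the error of optimal truncation at fixed
$M$ is governed by a single plaquette. The divergence itself extends to
almost every temperature and field. We have not shown that the exceptional
set in Theorem~\ref{th:ae} is empty, and we have not treated the spontaneous
magnetisation on the coexistence line. Our results also make no statement
about the quenched average over wrappings, or about the series of leading
critical singularities extracted from the expansion in \cite{altieri}.

\end{document}
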